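# Designing Agent Failures in All-Pay Auctions: The Optimal Sum-Profit for Known Values

Claude

*Autonomous unpublished manuscript*

## Abstract

An auctioneer who can influence which bidders fail to participate in an all-pay auction may use this power to raise its profit. We ask how much it can gain when the values $v_1\ge v_2\ge\dots\ge v_n$ are commonly known and it can commit to any joint distribution of failures and private signals.

In the sum-profit model, the optimum over all such distributions and all their equilibria is exactly
$$v_2-\frac{(v_1-v_2)(v_2-v_3)}{2(v_1-v_3)},$$
where the fraction is read as $0$ if $v_1=v_3$. When $v_1>v_2>v_3>0$, the optimum is reached in the unique equilibrium of a scheme that secretly pairs bidder 2 with either bidder 1 or bidder 3, and no scheme with independent failures attains it.

We compare this with the best public shortlist, the benchmark of the classical exclusion principle. The supremum of the gain over all value profiles is the golden ratio in the sum-profit model, and $(\sqrt{21}-1)/2$ in the max-profit model. If $v_1=v_2$, and in particular for a common value, no scheme raises the max-profit above $2v_2/3$.

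## 1 Introduction

In a crowdsourcing contest, a competition for a job or a lobbying campaign, every contestant pays for their effort and only one is rewarded. Such competitions are modeled as *all-pay auctions*. A *sum-profit* auctioneer benefits from all of the effort, while a *max-profit* auctioneer can use only the best submission.

Contestants often do not know who else has turned up. Lewenberg, Lev, Bachrach and Rosenschein (2017) capture this by letting bidders *fail* to participate. They solve the auction for a common value and independent failures, and observe that a max-profit auctioneer can gain by influencing the failure probabilities. Its preferred choice is two reliable bidders and no others, which yields $2/3$ of the value. Among their open directions are heterogeneous values and participation that depends on other bidders.

This paper asks how far influence over failures can be taken. The auctioneer may correlate the failures arbitrarily, and may tell each participant anything about them in private. It may not alter the auction itself: there is no reserve price or handicap, and the highest bid wins.

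The natural benchmark is the *exclusion principle* of Baye, Kovenock and de Vries (1993). A very strong bidder discourages the others, so the best public shortlist may leave that bidder out. The auctioneer must then choose between a high-valued pair and an evenly matched pair. With correlated failures it can have some of the benefit of both. For values $(4,1,\frac23)$, the best shortlist has sum-profit $0.625$. Always inviting bidder 2, and concealing whether the opponent is bidder 1 or bidder 3, can yield $0.85$.

Our main result is that this simple scheme is optimal. With commonly known values, no use of further bidders, larger turnouts or private signals gives a higher sum-profit in any equilibrium. In the max-profit model we prove an upper bound that is exact when $n=2$, $v_1=v_2$ or $v_2=v_3$. In particular, the common-value figure of $2/3$ cannot be improved. We do not determine the max-profit optimum for every value profile, but we do determine the largest possible gain over shortlists in both models.

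Section 2 reviews related work, and Section 3 defines the model. Section 4 derives restrictions that hold in every equilibrium, constructs the scheme and computes the profits. Section 5 compares failures with exclusion, and Section 6 returns to independent failures. The longer proofs are in the appendix.

## 2 Related Work

The complete-information all-pay auction was solved by Hillman and Riley (1989) and Baye et al. (1996), and Baye et al. (1993) found the best public shortlist. Christodoulou et al. (2015) showed that, without failures, both profits are at least $v_2/2$. Gale and Stegeman (1994) and Franke et al. (2014) improve on exclusion by changing the rule that selects the winner, which we keep fixed. Chawla et al. (2012) study the max-profit objective with private values.

Auctions with uncertain participation go back to McAfee and McMillan (1987). The closest work to ours is Lewenberg et al. (2017), whose model is the special case of ours with equal values, independent failures and no signals. Concealing information about opponents is known to raise effort in some all-pay auctions with a given distribution of abilities (Morath and Münster, 2008; Fu et al., 2014). In our setting the values are known, and the auctioneer creates the uncertainty by choosing who competes.

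From the bidders' point of view, our schemes are two-bidder auctions with independent private values. Equilibria of such auctions are well understood (Amann and Leininger, 1996; Siegel, 2014; Ding, 2026), and the equilibrium in Theorem 2 is an instance of that theory. Our contribution is the choice of scheme and the bounds over all schemes. To our knowledge, this optimization problem has not been solved before.

Pavlov (2023) studies correlated equilibria of all-pay auctions with a fixed set of participants. Bounding outcomes over all information structures by aggregating a selected family of deviations is an idea used there and by Bergemann et al. (2017, 2021). We follow this approach. Our argument sets the downward deviations of winners against the upward deviations of the bidders they defeat.

## 3 Model

There is one item and $n\ge2$ risk-neutral bidders, with commonly known values $v_1\ge\dots\ge v_n>0$. If $n=2$, we put $v_3=0$.

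A *failure scheme* is a commonly known joint distribution of a set $P\subseteq\{1,\dots,n\}$ of participants and a private signal for each participant. Bidders outside $P$ fail, and neither pay nor win. Each $i\in P$ observes only its own participation and signal, and chooses a bid $x_i\ge0$, possibly at random.

The highest bidders divide the item equally. If $W_i$ is bidder $i$'s share, a participant's utility is
$$v_iW_i-x_i .$$
Equilibrium means Bayes–Nash equilibrium.

The *sum-profit* is $\mathbb E[\sum_{i\in P}x_i]$ and the *max-profit* is $\mathbb E[\max_{i\in P}x_i]$, where an empty auction contributes $0$. Their suprema over all schemes and all equilibria are denoted by $\mathrm{OPT}_{\rm sum}$ and $\mathrm{OPT}_{\rm max}$.

A scheme is *independent* if the pairs (participation, signal) of different bidders are mutually independent. A *shortlist* is a scheme with a deterministic $P$ and no signals. The suprema of the two profits over shortlists and their equilibria are denoted by $\mathrm{EX}_{\rm sum}$ and $\mathrm{EX}_{\rm max}$.

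We write $\mathbb E[X;\mathcal E]$ for $\mathbb E[X\mathbf 1_{\mathcal E}]$. Any event that mentions $x_i$ is understood to include $i\in P$. Bids and profits scale with the values, so we often normalize $v_2=1$. Throughout,
$$A=v_1-v_2,\qquad C=v_2-v_3,\qquad D=A+C=v_1-v_3 .$$

### 3.1 Auctions without Failures

We use the following result of Hillman and Riley (1989) and Baye et al. (1996). Suppose that the two highest values on a shortlist are $u\ge u'$, and that all other values on it are strictly below $u'$. Then the equilibrium is unique. The top two bidders use the CDFs $x/u'$ and $1-(u'-x)/u$ on $[0,u']$, respectively, and all others bid $0$.

The resulting profit is
$$e_\kappa(u,u')=\frac{u'}2\Big(1+\kappa\frac{u'}{u}\Big), \tag{1}$$
where $\kappa=1$ for the sum-profit and $\kappa=\frac13$ for the max-profit. A shortlist with fewer than two bidders yields nothing.

## 4 Arbitrarily Correlated Failures

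### 4.1 Equilibrium Properties

We first give restrictions that hold whatever the scheme. They are simplest when each bidder's bid density is divided by that bidder's value. Let $\bar v_i=\min\{v_i,v_2\}$.

**Theorem 1.** *In every equilibrium of every failure scheme, bidder $i$ almost surely bids at most $\bar v_i$. There are functions $f_i,\ell_i\ge0$ such that, for every Borel set $I\subseteq(0,\infty)$,*
$$\Pr(x_i\in I)=v_i\int_I f_i,\qquad \mathbb E[1-W_i;\,x_i\in I]=\int_I\ell_i .$$
*With $f=\sum_if_i$, and after changes on a null set, they satisfy:*

*(a) $f$ is non-increasing on $(0,\infty)$;*

*(b) $f_i\le\sum_{j\ne i}f_j$ for every $i$;*

*(c) $\ell_i(x)\le(\bar v_i-x)f_i(x)$ for every $i$;*

*(d) for every $a>0$ and every $i$,*
$$\int_a^\infty(x-a)f_i\,dx\le\sum_{j\ne i}\int_a^\infty\ell_j\,dx,
\qquad
\int_a^\infty(x-a)f\,dx\le\sum_{j}\int_a^\infty\ell_j\,dx .$$

The proof is in the appendix. Informally, a bidder pays for a high bid only if lowering it would often mean losing to someone. These defeated rivals must in turn prefer not to raise their own bids, which limits how often they can be defeated.

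### 4.2 An Equilibrium with a Hidden Opponent

Let $n\ge3$ and $v_2=1$. Choose $b\in(0,1)$ and $\theta\in[1,v_1]$ satisfying
$$\frac b{v_3}+\frac{1-b}{\theta}=1. \tag{2}$$
The scheme $S(b,\theta)$ sends no signals. It draws $P$ with probabilities proportional to the following weights.

| Participants | $\{1,2\}$ | $\{2,3\}$ | $\{1\}$ |
|---|---|---|---|
| Weight | $1-b$ | $b$ | $(1-b)(v_1/\theta-1)$ |

Let bidder 1 bid uniformly on $[b,1]$, let bidder 3 bid uniformly on $[0,b]$, and let bidder 2 use the CDF
$$F_2(x)=\begin{cases}x/v_3 & x\in[0,b]\\[2pt] 1-(1-x)/\theta & x\in[b,1].\end{cases}$$
Equation (2) says that the two pieces agree at $b$.

**Theorem 2.** *These strategies form an equilibrium of $S(b,\theta)$. If $\theta>v_3$, it is the only equilibrium.*

*Proof.* The bid distributions have no atoms, and any bid above $1$ is worse than bidding $1$. We compute each participant's expected utility $\pi_i(x)$ for $x\in[0,1]$.

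Bidder 2 meets bidder 3 with probability $b$ and bidder 1 otherwise. The opposing bid is therefore uniform on $[0,1]$, and $\pi_2(x)=0$ throughout.

Bidder 3 always meets bidder 2, so $\pi_3(x)=v_3F_2(x)-x$. This is $0$ on $[0,b]$ and has slope $v_3/\theta-1\le0$ on $[b,1]$.

Bidder 1 meets bidder 2 with probability $\theta/v_1$ and is otherwise alone, so
$$\pi_1(x)=v_1-\theta+\theta F_2(x)-x .$$
This has slope $\theta/v_3-1\ge0$ on $[0,b]$ and is constant on $[b,1]$. Thus all three bidders best respond.

For uniqueness, regard bidders 1 and 3 as two types of one opponent of bidder 2. Up to the constant $v_1-\theta$, the utilities are those of a two-bidder all-pay auction. One bidder has value $1$, and the other has value $\theta$ with probability $1-b$ and $v_3$ with probability $b$. In a two-bidder all-pay auction with independent, positive, finitely supported private values, each bidder's joint distribution of value and bid is the same in all equilibria (Siegel, 2014; see also Ding, 2026, Theorem 1). When $\theta>v_3$, this determines all three strategies. ∎

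### 4.3 Profits

#### 4.3.1 Auctioneer - Sum-Profit Model

**Theorem 3.** *For every $n\ge2$ and every value profile,*
$$\mathrm{OPT}_{\rm sum}=v_2-\frac{(v_1-v_2)(v_2-v_3)}{2(v_1-v_3)},$$
*where the fraction is read as $0$ if $v_1=v_3$.*

*If $v_1>v_2>v_3>0$, the optimum is attained in the unique equilibrium of the following scheme without signals. Bidder 2 always participates, with exactly one opponent. That opponent is bidder 3 with probability $\frac{v_3(v_1-v_2)}{v_2(v_1-v_3)}$, and bidder 1 otherwise. For all other profiles, a shortlist attains the optimum.*

The proof is in the appendix. For $D>0$, two rearrangements of the formula are useful:
$$\mathrm{OPT}_{\rm sum}=e_1(v_1,v_2)+\frac{v_3A^2}{2v_1D}=\frac{v_2+v_3}2+\frac{C^2}{2D}. \tag{3}$$

The first shows that when $v_1>v_2$, even a very weak third bidder is valuable. On the shortlist $\{1,2\}$, bidder 2 faces a uniform bid on $[0,v_2]$ and bids $0$ with probability $1-v_2/v_1$. In the optimal scheme the opposing bid has the same distribution, but its low range now comes from bidder 3. The weaker bidder is willing to make these bids only if they often win, so in equilibrium bidder 2's atom at $0$ is spread over that range.

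#### 4.3.2 Auctioneer - Max-Profit Model

**Theorem 4.** *Normalize $v_2=1$. For every $n\ge2$ and every value profile,*
$$\mathrm{OPT}_{\rm max}\le\max_{0\le b\le v_3}Q(b),\qquad Q(b)=\frac{\frac23+\frac A2(1-b^2)}{1+A(1-b)} .$$
*Equality holds if $n=2$, if $v_1=v_2$, or if $v_2=v_3$. In particular, $v_1=v_2$ implies $\mathrm{OPT}_{\rm max}=\frac23v_2$. Moreover, if $v_1\to\infty$ with the other values fixed, then $\mathrm{OPT}_{\rm max}\to(v_2+v_3)/2$.*

The proof is in the appendix. For a common value, the two reliable bidders recommended by Lewenberg et al. (2017) therefore remain optimal under arbitrary correlation and signaling.

With one very strong bidder, the auctioneer can do much better by nearly always leaving that bidder alone. A small chance of meeting a rival is enough to keep the bid high.

**Example 1.** Let the values be $(4,1,\frac23)$. By (1), $\mathrm{EX}_{\rm sum}=\frac58$ and $\mathrm{EX}_{\rm max}=\frac{13}{24}\approx0.542$.

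The sum-profit optimum is reached by $S(\frac35,4)$, which selects $\{2,3\}$ with probability $\frac35$ and $\{1,2\}$ otherwise. Bidder 2 bids uniformly on $[0,\frac35]$ with probability $0.9$, and uniformly on $[\frac35,1]$ with probability $0.1$. Bidder 2's expected bid is $0.35$ and the opponent's is $0.5$, for a total of $0.85$.

The scheme $S(\frac12,2)$ selects each of $\{1,2\}$, $\{2,3\}$ and $\{1\}$ with probability $\frac13$. Its max-profit is $\frac{47}{72}\approx0.653$. The upper bound of Theorem 4 for these values is $\frac34$.

## 5 Failures versus Exclusion

Suppose that $v_1>v_2>v_3>0$. A shortlist containing bidders 1 and 2 has sum-profit $e_1(v_1,v_2)$. Any other shortlist has sum-profit at most $v_3$, by Theorem 3 applied to its members. Hence (3) gives $\mathrm{OPT}_{\rm sum}>\mathrm{EX}_{\rm sum}$. By Theorem 3, these are exactly the profiles at which exclusion is suboptimal in the sum-profit model.

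We now determine how large the gap can be.

**Theorem 5.** *Over all $n\ge2$ and all value profiles,*
$$\sup\frac{\mathrm{OPT}_{\rm sum}}{\mathrm{EX}_{\rm sum}}=\frac{1+\sqrt5}2\approx1.618,
\qquad
\sup\frac{\mathrm{OPT}_{\rm max}}{\mathrm{EX}_{\rm max}}=\frac{\sqrt{21}-1}2\approx1.791 .$$
*Both suprema are approached with three bidders and no signals.*

The proof is in the appendix.

## 6 Independent Failures

Independent failures can already improve on exclusion.

**Example 2.** Let the values be $(100,1,\frac35)$. Bidders 2 and 3 always participate, and bidder 1 participates with probability $\frac12$. Put $b=0.2985$ and $B=b+\frac12$. Bidder 1 bids uniformly on $[b,B]$. Bidder 3 uses $F_3(x)=1-2(b-x)$ on $[0,b]$. Bidder 2 uses $F_2(x)=10x/3$ on $[0,b]$ and $F_2(x)=1-(B-x)/100$ on $[b,B]$.

This is an equilibrium:

- Bidder 2 earns $\frac12-b$ throughout $(0,B]$, and less at $0$.
- Bidder 3 earns $0$ on $[0,b]$. On $[b,B]$ its utility is convex and ends at $\frac35-B<0$.
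- Bidder 1 earns $100-B$ on $[b,B]$. On $[0,b]$ its utility is convex and starts at $0$.

The sum-profit is approximately $0.5146$, while $\mathrm{EX}_{\rm sum}=0.505$.

For these values, $\mathrm{OPT}_{\rm sum}\approx0.801$. The next theorem, proved in the appendix, shows that attaining the optimum requires correlation.

**Theorem 6.** *If $v_1>v_2>v_3>0$, then every equilibrium of every independent scheme has sum-profit strictly below $\mathrm{OPT}_{\rm sum}$.*

## 7 Conclusion and Discussion

With commonly known values, control over failures has an exact worth to a sum-profit auctioneer. It depends on only three values, and one hidden coin toss is enough to obtain it. The gain over public exclusion can approach the golden ratio but cannot exceed it. For a common value, correlation and signals add nothing to the best profit in either model.

Two optimization problems remain open. The first is the max-profit optimum when $v_1>v_2>v_3>0$, where Example 1 shows a gap between our bounds. The second is the optimum over independent failures with unequal values. Our results also rely on the auctioneer's ability to commit to its scheme, and it would be useful to know how much of the gain survives without commitment.

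## Appendix

### Proof of Theorem 1

Fix a scheme and an equilibrium. Expected bids are finite, because bidding $0$ guarantees non-negative utility. Let $M_i$ be the highest bid of a participant other than $i$, with $M_i=-\infty$ if there is none. Define finite measures on $(0,\infty)$ by
$$m_i(I)=\frac{\Pr(x_i\in I)}{v_i},\qquad L_i(I)=\mathbb E[1-W_i;\,x_i\in I],\qquad m=\sum_im_i .$$

**Lemma 1.** *For every Borel set $I\subseteq(0,\infty)$ and every $z\ge0$,*
$$\mathbb E\big[W_i-\mathbf 1\{M_i\le z\};\,x_i\in I\big]\ge\int_I(x-z)\,dm_i .$$

*Proof.* Let bidder $i$ bid $z+\varepsilon$ whenever its strategy calls for a bid in $I$. The new bid wins outright if $M_i\le z$. The deviation is not profitable, so
$$\mathbb E[v_iW_i-x_i;\,x_i\in I]\ge\mathbb E\big[v_i\mathbf 1\{M_i\le z\}-z-\varepsilon;\,x_i\in I\big].$$
Let $\varepsilon\to0$, rearrange, and divide by $v_i$. ∎

**Lemma 2.** *Bidder $i$ almost surely bids at most $\bar v_i$, and $L_i(I)\le\int_I(\bar v_i-x)\,dm_i$ for every Borel set $I\subseteq(0,\infty)$.*

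*Proof.* We have $\mathbb E[W_i;x_i\in I]=v_im_i(I)-L_i(I)$. Lemma 1 with $z=0$ therefore gives
$$0\le L_i(I)\le\int_I(v_i-x)\,dm_i .$$
Taking $I=(v_i,\infty)$ shows that $m_i(I)=0$. This proves the lemma for $i\ge2$.

It follows that $M_1\le v_2$ almost surely. Lemma 1 with $z=v_2$ then gives $0\le L_1(I)\le\int_I(v_2-x)\,dm_1$. Taking $I=(v_2,\infty)$ completes the proof. ∎

For $0<a<z$, define the random variables
$$U_i=W_i\,\mathbf 1\{x_i\in(a,z],\ M_i>a\},\qquad V_i=(1-W_i)\,\mathbf 1\{x_i\in(a,z],\ M_i\le z\}.$$

**Lemma 3.** *For every $i$,*
$$\int_{(a,z]}(x-a)\,dm_i\le\mathbb E[U_i],\qquad \mathbb E[V_i]\le\int_{(a,z]}(z-x)\,dm_i .$$

*Proof.* Apply Lemma 1 to $I=(a,z]$ with the alternative bid $a$. If $M_i\le a<x_i$, then $W_i=1$. Thus $W_i-\mathbf 1\{M_i\le a\}=U_i$ on the event $x_i\in I$, which gives the first inequality.

Now use the alternative bid $z$. If $M_i>z\ge x_i$, then $W_i=0$. Thus $W_i-\mathbf 1\{M_i\le z\}=-V_i$ on the same event, which gives the second inequality. ∎

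**Lemma 4.** *In every outcome, $U_i\le\sum_{j\ne i}V_j$ for each $i$, and $\sum_iU_i\le\sum_jV_j$.*

*Proof.* If $U_i>0$, then $i$ is a highest bidder, no bid exceeds $z$, and some $k\ne i$ also bids in $(a,z]$. Hence $V_k=1-W_k\ge W_i=U_i$. In the same outcome,
$$V_i+V_k=2-W_i-W_k\ge1\ge\sum_jU_j .$$
Each inequality is trivial when its left side is zero. ∎

*Proof of Theorem 1.* Write $m_{-i}=m-m_i$. Lemmas 3 and 4 give, for all $a,h>0$,
$$\int_{(a,a+h]}(x-a)\,dm_i\le\int_{(a,a+h]}(a+h-x)\,dm_{-i}, \tag{4}$$
$$\int_{(a,a+h]}\big(2(x-a)-h\big)\,dm\le0. \tag{5}$$
Let $\varphi\ge0$ be a smooth function on $\mathbb R$ with compact support in $(0,\infty)$.

Multiply (5) by $\varphi(a)$ and integrate over $a$. By Fubini's theorem,
$$\int\Big(\int_0^h\varphi(x-u)(2u-h)\,du\Big)\,dm(x)\le0 .$$
The inner integral is $-\varphi'(x)h^3/6+O(h^4)$, uniformly in $x$. Dividing by $h^3$ and letting $h\to0$ gives $\int\varphi'\,dm\ge0$. Thus the distributional derivative of $m$ on $(0,\infty)$ is non-positive, so $m$ has a non-increasing density $f$.

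Since $m_i\le m$ and $L_i\le v_im_i$, these measures have densities $f_i$ and $\ell_i$. This proves (a), and Lemma 2 gives (c).

Treating (4) in the same way gives
$$\int\Big(\int_0^h\varphi(x-u)\,u\,du\Big)dm_i(x)\le\int\Big(\int_0^h\varphi(x-u)(h-u)\,du\Big)dm_{-i}(x).$$
After division by $h^2/2$, both inner integrals converge uniformly to $\varphi(x)$. Hence $\int\varphi\,dm_i\le\int\varphi\,dm_{-i}$ for all such $\varphi$, which proves (b).

Finally, take $z>\max\{a,v_2\}$. No bid exceeds $z$, so $\mathbb E[V_j]=\int_a^\infty\ell_j$. The first inequality of Lemma 3, together with Lemma 4, proves both parts of (d). ∎

### Proof of Theorem 3

Normalize $v_2=1$. Integrals without limits are over $(0,1]$. In any equilibrium the sum-profit is $\Pi=\sum_i\int xv_if_i$. Since there is only one item,
$$\sum_i\int(v_if_i-\ell_i)\le1. \tag{6}$$

We first treat the main case, $v_1>1>v_3>0$. Put
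$$R=1-\frac{AC}{2D},\qquad b=\frac{v_3A}{D}\in(0,v_3).$$
The upper bound combines the inequalities of Theorem 1, with weights determined by the function
$$\Lambda(x)=\frac{C^2x^2}{2D(v_3-x)}\qquad(0\le x\le b).$$
We extend $\Lambda$ to $[b,1]$ by its tangent line at $b$.

With $r=x/(v_3-x)$, we have $\Lambda'(x)=\frac{C^2}{2D}(2r+r^2)$ on $[0,b]$. So $\Lambda$ is convex and continuously differentiable, $\Lambda(0)=\Lambda'(0)=0$, and $\Lambda''>0$ on $(0,b)$. At $x=b$ we have $r=A/C$, which gives
$$\Lambda(b)=(1-R)b,\qquad \Lambda'(b)=1-R+\frac A2. \tag{7}$$

Define, on $[0,1]$,
$$\begin{aligned}
c_1(x)&=(x-R)v_1+\big(R+\Lambda'(x)\big)(1-x),\\
c_2(x)&=(1-R)x-\Lambda(x),\\
c_j(x)&=(v_j-R)x+(v_j-x)\Lambda'(x)\qquad(j\ge3).
\end{aligned}$$

**Lemma 5.** *On $[0,b]$, $c_2\ge0$ and $c_j\le-c_2$ for all $j\ne2$. On $[b,1]$, $c_1\ge0$ and $c_j\le-c_1$ for all $j\ne1$.*

*Proof.* For $j\ge3$ we have $c_3-c_j=(v_3-v_j)(x+\Lambda')\ge0$. It therefore suffices to consider $c_1,c_2,c_3$.

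The difference
$$c_1-c_3=Dx-RA+C\Lambda'(x) \tag{8}$$
is increasing. By (7) and $Db=(1-C)A$, its value at $b$ is $(1-R)D-AC/2=0$.

On $[0,b]$, the function $c_2$ is concave and vanishes at both endpoints, so $c_2\ge0$. Also, $1+v_3-2R=-C^2/D$, so on this interval
$$c_2+c_3=(1+v_3-2R)x+\big((v_3-x)\Lambda\big)'=-\frac{C^2x}D+\frac{C^2x}D=0 .$$
By (8), $c_1\le c_3=-c_2$ there. In particular, all three functions vanish at $b$.

On $[b,1]$ they are affine, and (7) and (8) give
$$c_1=\frac A2(x-b),\qquad c_2=-\frac A2(x-b),\qquad c_3=\Big(\frac A2-D\Big)(x-b).$$
The claim follows because $D\ge A$. ∎

Given an equilibrium, let
$$\delta(a)=\sum_{j\ne2}\int_a^1\ell_j-\int_a^1(x-a)f_2 .$$
By Theorem 1(d), $\delta(a)\ge0$.

**Lemma 6.** *Every equilibrium of every scheme satisfies*
$$\Pi+\int_0^b\Lambda''(a)\,\delta(a)\,da\le R .$$

*Proof.* By (6) and $R>0$,
$$\Pi-R\le\sum_i\int\big((x-R)v_if_i+R\ell_i\big).$$
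By Fubini's theorem,
$$\int_0^b\Lambda''(a)\,\delta(a)\,da=\sum_{j\ne2}\int\Lambda'\ell_j-\int\Lambda f_2 .$$
Add these two relations. Every $\ell_i$ on the right has a non-negative coefficient, so by Theorem 1(c) we may replace it by $(\bar v_i-x)f_i$. The coefficient of $f_i$ then becomes exactly $c_i$:
$$\Pi-R+\int_0^b\Lambda''\delta\le\int\sum_ic_if_i .$$
By Lemma 5 and Theorem 1(b),
$$\sum_ic_if_i\le
\begin{cases}
c_2\big(f_2-\sum_{j\ne2}f_j\big)\le0&\text{on }(0,b],\\[3pt]
c_1\big(f_1-\sum_{j\ne1}f_j\big)\le0&\text{on }[b,1].
\end{cases}$$
This proves the lemma. ∎

*Proof of Theorem 3.* In the main case, Lemma 6 gives $\Pi\le R$.

For attainment, note that $b/v_3=A/D$ and $(1-b)/v_1=C/D$, so (2) holds with $\theta=v_1$. The scheme $S(b,v_1)$ is the one in the statement, and its equilibrium is unique by Theorem 2. Bidder 2's opponent bids $\frac12$ in expectation. Bidder 2 bids uniformly on $[0,b]$ with probability $A/D$, and uniformly on $[b,1]$ otherwise. The sum-profit is therefore
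$$\frac12+\frac b2+\frac C{2D}=\frac12+\frac{(1-C)A+C}{2D}=R .$$

If $A=0$ or $C=0$, the claimed optimum is $1$. It is attained by the shortlist $\{1,2\}$ or $\{2,3\}$, respectively. For the upper bound, Theorem 1(c) gives
$$v_1f_1-\ell_1\ge(A+x)f_1\ge xv_1f_1,\qquad v_if_i-\ell_i\ge xf_i\ge xv_if_i\quad(i\ge2).$$
Hence $\Pi\le1$ by (6).

Finally, let $n=2$ and $A>0$. Add a third bidder of value $\varepsilon\in(0,1)$ who always fails, apply the main case, and let $\varepsilon\to0$. This gives $\Pi\le1-A/(2v_1)=e_1(v_1,1)$, which the shortlist $\{1,2\}$ attains. ∎

### Proof of Theorem 4

*Upper bound.* Let $R=\max_{0\le b\le v_3}Q(b)$ and $\beta=\min\{v_3,R\}$. Each $Q(b)$ is an average of $\frac23$ and $\frac{1+b}2$ with weights $1$ and $A(1-b)$, so $0<R<1$.

Fix an equilibrium of any scheme, and let $\Pi$ be its max-profit. On $(0,1]$, the highest bid has density $q=\sum_i(v_if_i-\ell_i)$. By (6),
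$$\Pi-R\le\int_0^1(x-R)\,q\,dx .$$

Consider first $x<R$. Theorem 1(c) gives $q\ge xf+Af_1$. Only bidders 1 and 2 bid above $v_3$, so Theorem 1(b) forces $f_1=f/2$ there. Hence
$$q\ge\Big(x+\frac A2\mathbf 1\{x>\beta\}\Big)f\qquad\text{on }(0,R).$$

For $x\ge R$, Theorem 1(b) gives $\sum_iv_if_i\le f+Af_1\le(1+A/2)f$. Integrating the second inequality of Theorem 1(d) over $a\in(R,1)$ gives
$$\int_R^1(x-R)\sum_i\ell_i\,dx\ge\int_R^1\frac{(x-R)^2}2f\,dx .$$

Together, these bounds give $\Pi-R\le\int_0^1gf$, where
$$g(x)=\begin{cases}(x-R)\big(x+\frac A2\mathbf 1\{x>\beta\}\big)&x<R\\[3pt]
(x-R)\big(1+\frac A2-\frac{x-R}2\big)&x\ge R.\end{cases}$$
The function $g$ is non-positive before $R$ and non-negative after it. Since $f$ is non-increasing, $\int_0^1gf\le f(R)\int_0^1g$.

To evaluate the last integral, note that
$$\int_R^1(x-R)\Big(1-\frac{x-R}2\Big)dx=\frac{(1-R)^2}2-\frac{(1-R)^3}6=\int_R^1(x-R)x\,dx .$$
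Therefore
$$\int_0^1g=\int_0^1(x-R)x\,dx+\frac A2\int_\beta^1(x-R)\,dx=\frac{1+A(1-\beta)}2\big(Q(\beta)-R\big)\le0,$$
and $\Pi\le R$.

*Equality cases.* If $n=2$ or $A=0$, the bound is $Q(0)=e_{1/3}(v_1,1)$. The shortlist $\{1,2\}$ attains it.

If $v_3=1$, then (2) holds with $\theta=1$ for every $b\in(0,1)$. In $S(b,1)$, the two-bidder events have total weight $1$. Conditional on their union, the two bids are independent and uniform on $[0,1]$, with expected maximum $\frac23$. The event $P=\{1\}$ has weight $A(1-b)$ and expected bid $\frac{1+b}2$. So the max-profit is $Q(b)$, and equality follows from the continuity of $Q$.

*The limit.* By (3), $\mathrm{OPT}_{\rm max}\le\mathrm{OPT}_{\rm sum}\to(1+v_3)/2$ as $v_1\to\infty$. For $n=2$, the matching lower bound follows from (1).

For $n\ge3$, fix $b\in(0,v_3)$ and let $\theta=(1-b)/(1-b/v_3)\ge1$. The scheme $S(b,\theta)$ is defined for all $v_1\ge\theta$, and $\Pr(P=\{1\})\to1$ as $v_1\to\infty$. Its max-profit therefore tends to $(1+b)/2$. Now let $b\to v_3$. ∎

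### Proof of Theorem 5

We treat the two models together, with $\kappa\in\{1,\frac13\}$ as in (1). Let $\gamma\in(0,1)$ solve $\gamma+\kappa\gamma^2=1$. In each model, the claimed supremum is $1+\gamma$.

Normalize $v_2=1$ and put $s=1/v_1$. Define $\tau$ by
$$1+\kappa\tau=\max\{1+\kappa s,\ v_3+\kappa v_3^2\}.$$
The shortlists $\{1,2\}$ and, if $n\ge3$, $\{2,3\}$ show that $2\,\mathrm{EX}\ge1+\kappa\tau$. Clearly $s\le\tau$. Also $v_3\le\gamma+\kappa\tau$, because $v_3>\gamma$ implies
$$v_3+\kappa\gamma^2\le1+\kappa\tau=\gamma+\kappa\gamma^2+\kappa\tau .$$

If $D>0$, then $C/D\le s$. Hence (3) gives, in both models,
$$2\,\mathrm{OPT}\le1+v_3+s(1-v_3).$$
This also holds if $D=0$, when the right side equals $2$. The right side is non-decreasing in $v_3$. Using $1-\gamma=\kappa\gamma^2$, we obtain
$$2\,\mathrm{OPT}\le1+\gamma+\kappa\tau+s(1-\gamma)\le1+\gamma+\kappa\tau(1+\gamma^2)\le(1+\gamma)(1+\kappa\tau).$$
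Thus $\mathrm{OPT}\le(1+\gamma)\,\mathrm{EX}$.

For tightness, take the values $(v_1,1,\gamma)$ and let $v_1\to\infty$. By Section 3.1, each shortlist yields one of
$$0,\qquad e_\kappa(v_1,1),\qquad e_\kappa(v_1,\gamma),\qquad e_\kappa(1,\gamma)=\tfrac12 .$$
So $\mathrm{EX}\to\frac12$. By Theorems 3 and 4, $\mathrm{OPT}\to(1+\gamma)/2$, and the schemes used there send no signals. ∎

### Proof of Theorem 6

Normalize $v_2=1$, and suppose that an equilibrium of an independent scheme attains $\mathrm{OPT}_{\rm sum}$. Since $\Lambda''>0$ on $(0,b)$, Lemma 6 implies that $\delta(a)=0$ for almost every $a\in(0,b)$.

Fix such an $a$, and define $U_i,V_i$ with some $z>1$. By Lemma 3,
$$0=\delta(a)\ge\mathbb E\Big[\sum_{j\ne2}V_j-U_2\Big].$$
By Lemma 4, the random variable in brackets is non-negative. If two distinct bidders $j,k\ne2$ both bid above $a$, it is at least $2-W_j-W_k-W_2\ge1$. That event therefore has probability zero. Letting $a\to0$, we find that almost surely at most one bidder other than 2 makes a positive bid.

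In an independent scheme, the events $\{x_j>0\}$ are independent. So there is a fixed $k\ne2$ such that every bidder outside $\{2,k\}$ almost surely fails or bids $0$.

Remove those bidders, and keep the strategies of 2 and $k$. The sum-profit is unchanged, and we claim that the strategies still form an equilibrium. The removal leaves the utility of every positive bid unchanged, and weakly raises that of bidding $0$. Thus the two strategies earn at least as much as before. Given any deviation in the new game, raising all of its bids by $\varepsilon$ loses at most $\varepsilon$ and gives a deviation with the same utility in both games. Letting $\varepsilon\to0$, no deviation earns more than the original equilibrium utility, which proves the claim.

Theorem 3 for two bidders now bounds the sum-profit by $e_1(v_1,v_2)$ if $k=1$, and by $v_3$ if $k\ge3$. By (3), both bounds are strictly below $\mathrm{OPT}_{\rm sum}$, a contradiction. ∎
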